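# Balanced Min Cost Flow with Convex Costs and Delta-Matroid Constraints of High Multiplicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study balanced flows with convex edge costs in which groups of vertices are coupled by combinatorial constraints. A group of $\nu$ vertices stands for $k$ identical participants, each of whom chooses a subset of the group and pays for it. With $k=1$ this contains matroid parity, which needs exponentially many oracle calls. We prove that the obstacle disappears at high multiplicity. The problem can be solved exactly in polynomial time if every group carries either an arbitrary valuated delta-matroid, given by an oracle, with $k\ge 2\nu^6$, or a matroid represented over a common field (finite or rational) with any $k$. Capacities, demands and multiplicities are written in binary, and $\nu$ is not bounded. Conversely, every fixed cost function of constant parity that is not a valuated delta-matroid makes the problem NP-hard at every multiplicity.

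**Keywords:** Skew Symmetric Network; Convex Cost Function; Matroid Parity; Valuated Delta-Matroid; High Multiplicity

## 1. Introduction

Balanced flows on skew symmetric networks describe matchings with capacities in general graphs [1]. Soller [2] considered them with convex costs, so that a participant pays a convex function of the number of its partners. He also observed that in a capacity scaling scheme only the last phase has to deal with parity.

In this paper we ask how far the costs of a participant can be generalized. We let them depend on which partners are chosen, and not only on their number. In bipartite networks one can allow arbitrary valuated matroids [3]. In general networks one meets the matroid parity problem, which requires exponentially many oracle calls [4,5]. Algorithms therefore need additional assumptions. Lovász [4] solved the unweighted problem for represented matroids, and Iwata and Kobayashi [6] solved the weighted one. Kazda, Kolmogorov and Rolínek [7] solved the feasibility problem for even delta-matroids given as lists of sets. Valued systems of this kind also occur in [8]. Gijswijt and Pap [9] solved a fractional relaxation of weighted matroid parity.

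Here we use a different assumption, namely that participants come in many identical copies. For a type of participant with $\nu$ options, $2\nu^6$ copies are enough. Under this assumption we solve the integer problem exactly for **every** valuated delta-matroid, using only a value oracle and one feasible set. Represented matroids may be added with any multiplicity. In particular we extend the theorem of Iwata and Kobayashi to convex costs and to polymatroids $\sum_j k_jr_j$ with binary coefficients $k_j$. We also show that valuated delta-matroids are the exact limit among cost functions of constant parity, unless P = NP.

The overall plan of rounding a relaxation and repairing the result is old. Anstee [10] used it for $b$-matchings, and Pap [11] for capacitated path packings. Knop et al. [12] used it for general programs of high multiplicity, with running times exponential in the number of linking constraints. Our repair step rests on two facts. First, in a network of represented matroids an improvement never needs to change an edge by more than two units. Second, for such small changes a large population behaves exactly like an ordinary skew symmetric network, even if its type has no representation.

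Section 2 defines the problem. Sections 3 and 4 prove the two facts, and Section 5 contains the algorithm with its correctness and complexity. Section 6 proves the hardness result. Section 7 gives applications and open points, and Section 8 concludes.

## 2. Skew Symmetric Networks and Populations

We write $\chi_v$ for the unit vector of $v$. For a 0/1 vector $b$ and a set $p$ of coordinates, $b\oplus p$ is $b$ with these coordinates flipped. The set of coordinates in which $b$ and $b'$ differ is $b\triangle b'$.

**Definition: network**

A network consists of a set $V$ of $n$ vertices and a set $E$ of $m$ edges. An edge $e$ has a column
$$a_e=\sigma\chi_u+\tau\chi_v,\qquad \sigma,\tau\in\{+1,-1\},$$
where $u=v$ is allowed. It also has finite integer bounds $l(e)\le \mathrm{cap}(e)$ and an integer valued convex function $C_e$ on the integers between them. The columns form a matrix $A$.

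This is the usual short description of a skew symmetric network [1]. Each $v$ stands for two vertices $v^+$ and $v^-$. The edge $e$ stands for the arc from $v^{-\tau}$ to $u^{\sigma}$ and its mate from $u^{-\sigma}$ to $v^{\tau}$. A balanced flow sends the same integer $x_e$ along both arcs, and its excess at $v^+$ is $(Ax)_v$.

**Definition: block, configuration**

The set $V$ is partitioned into blocks $V_i$ of sizes $\nu_i$. A block has a multiplicity $k_i\ge1$ and a type
$$\omega_i:\{0,1\}^{V_i}\to\mathbb Z\cup\{\infty\}.$$
The vectors of finite value form the domain of the type, which is nonempty. A configuration of the block is a multiset of $k_i$ vectors from the domain, called its members. Its cost is the sum of their values. It is stored as a list of distinct vectors with their counts.

For a demand vector $d\in\mathbb Z^V$ we consider the problem
$$
\begin{aligned}
\min\ & \sum_{e\in E}C_e(x_e)+\sum_i\sum_{b\in\Lambda_i}\omega_i(b)\\
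& (Ax+d)|_{V_i}=\sum_{b\in\Lambda_i}b,\qquad \Lambda_i \text{ a configuration of block } i,\\
& l(e)\le x_e\le \mathrm{cap}(e),\qquad x_e \text{ integer}.
\end{aligned}
\tag{1}
$$
Its optimal value is $g(d)$. We set $g(d)=\infty$ if there is no solution.

A *plain vertex* is a block of size and multiplicity one whose domain is $\{0\}$, with value zero. If all vertices are plain, then (1) is the convex cost balanced flow problem of [2].

Columns $\pm\chi_v$, called *half edges*, may also be used. To remove them, give each a second end at a new plain vertex $r$, and add an edge $2\chi_r$ of zero cost and sufficiently wide bounds. Then try both demands $d_r\in\{0,1\}$.

**Definition: valuated delta-matroid** [13,14]

A type $\omega$ is a valuated delta-matroid if for all $b,b'$ in its domain and all $u\in b\triangle b'$ there is $v\in (b\triangle b')\setminus\{u\}$ with
$$\omega(b)+\omega(b')\ \ge\ \omega(b\oplus\{u,v\})+\omega(b'\oplus\{u,v\}).\tag{2}$$

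Such a type has *constant parity*: all vectors in its domain have coordinate sums of the same parity. Examples are all valuated matroids, and the zero function on the bases of any matroid or on the feasible sets of any even delta-matroid.

**Definition: linear block, large block**

Fix a field $K$ that is finite or equal to $\mathbb Q$.

- A block is *linear* if its type is the zero function on the bases of a matroid, given by a matrix over $K$.
- A block is *large* if its type is a valuated delta-matroid and $k_i\ge2\nu_i^6$. The type is given by a value oracle and one vector of its domain.

An instance is *linear* if all its blocks are linear. It is *tame* if each block is linear or large.

In a tame instance a block of size one has a single vector in its domain. It becomes a plain vertex after a shift of the demand. A linear block with $k_i\ge2\nu_i^6$ can be treated as large. The algorithm may thus assume that large blocks have $\nu_i\ge2$ and that all other blocks have $k_i<2\nu_i^6$.

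The functions $C_e$ are given by value oracles. Let $U$ bound the absolute values of all capacities, lower bounds, demands and multiplicities. Let $W$ be a given bound on the absolute values of all finite costs. *Polynomial* means polynomial in $n$, $m$, $\log U$, $\log W$ and the size of the given matrices.

We use three known algorithms.

**(A)** *Weighted linear matroid parity* [6]. Let the columns of a matrix over $K$ be partitioned into weighted pairs, called lines. In polynomial time one can find a column basis of minimum weight that is a union of lines, or decide that none exists.

**(B)** *Minimization* [13,15]. A valuated delta-matroid plus a linear function can be minimized in polynomial time, given a value oracle and one vector of the domain.

**(C)** *Optimization and separation* [16, Chapter 6]. For rational polyhedra of known polynomial vertex complexity, linear optimization and separation are polynomially equivalent. With either oracle, a point of a bounded face can be written in polynomial time as a convex combination of affinely independent vertices.

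## 3. Optimality of Flows in Linear Instances

Optimality is certified in [2] by vertex potentials. This condition is sufficient but not necessary. Take two triangles with edges of cost zero, joined by an edge of cost one. The only perfect matching costs one, whereas the ordinary flow problem on the skew symmetric network has value zero. No potential can certify this matching, so we need another criterion.

Throughout this section the instance is linear, with arbitrary multiplicities.

**Lemma 1:**

A linear instance can be written as an instance of (A), with the same optimal value up to a known constant. The number of rows and columns is polynomial in $n$, $m$, $\sum_e(\mathrm{cap}(e)-l(e))$ and $\sum_ik_i\nu_i$.

**Proof:**

Write $x_e$ as $l(e)$ plus a sum of 0/1 variables, whose weights are the successive differences of $C_e$. By convexity, the cheapest choice with a given sum has weight $C_e(x_e)-C_e(l(e))$.

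Take $k_i$ copies of the matroid of block $i$, with a 0/1 variable of weight zero for each element of each copy. The constraints of (1) now require a basis in each copy and one equation at each vertex. Every variable has exactly two occurrences in these constraints, where the two ends of an edge are counted separately.

Replace each negative occurrence $-\xi$ in an equation by $\bar\xi-1$, and add the equation $\xi+\bar\xi=1$. Every equation then reads $\xi_1+\dots+\xi_q=c$. If $c\notin[0,q]$, there is no solution. Otherwise replace the equation by
$$\xi_j+\sum_{h=1}^{q-c}\eta_{jh}=1\quad(1\le j\le q),\qquad \sum_{j=1}^q\eta_{jh}=1\quad(1\le h\le q-c),$$
with new 0/1 variables of weight zero. Every variable still has two occurrences.

An equation with right side one says that the chosen occurrences form a basis of a row of ones. Let $R$ be the block diagonal matrix built from these rows and from representations of full row rank of the matroid copies. Its columns are the occurrences, and the two occurrences of a variable form a line. The feasible assignments are exactly the bases of $R$ that are unions of lines. ∎

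**Definition: step**

A vector $s=\pm\chi_v$ is a step from $d$ to $d'$ if $\|d+s-d'\|_1=\|d-d'\|_1-1$.

The next lemma says that $g$ is M-convex on a jump system. Murota [17] introduced this notion for graph factors. The use of Pfaffians to obtain exchange inequalities is due to Dress and Wenzel [13,14].

**Lemma 2:**

In a linear instance let $g(d)$ and $g(d')$ be finite, and let $s$ be a step from $d$ to $d'$. Then there is a step $t$ from $d+s$ to $d'$ with
$$g(d+s+t)+g(d'-s-t)\ \le\ g(d)+g(d').\tag{3}$$

**Proof:**

Write $d'-d=\sum_{j\in T}s_j$ as a sum of $\|d'-d\|_1$ signed unit vectors. Apply the construction of Lemma 1 to the demand $d+\sum_j\zeta_js_j$, where the $\zeta_j$ are further 0/1 variables. Each $\zeta_j$ has one occurrence. We obtain a matrix $R$ with row set $I$, whose columns are lines $(p_\ell,q_\ell)$ and single columns indexed by $T$.

Take an indeterminate $z_\ell$ for each line and set
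$$\Omega=\sum_\ell z_\ell\,(p_\ell q_\ell^{\top}-q_\ell p_\ell^{\top}),\qquad
Q=\begin{pmatrix}\Omega&R_T\\-R_T^{\top}&0\end{pmatrix}.$$
For $Z\subseteq T$ the standard expansion of the Pfaffian (see [18] for $Z=\emptyset$) gives
$$\operatorname{Pf}Q[I\cup Z]=\sum_{L}\pm\det(R_L\ R_Z)\prod_{\ell\in L}z_\ell ,\tag{4}$$
where $L$ ranges over the sets of lines with $2|L|+|Z|=|I|$. Indeed, up to sign both sides are the top coefficient of the exterior product of $\prod_\ell(1+z_\ell\,p_\ell\wedge q_\ell)$ with the columns in $Z$.

Give $z_\ell$ the weight of its line. For a polynomial $P$ let $\operatorname{val}P$ be the least weight of a monomial of $P$, with $\operatorname{val}0=\infty$. This function is additive on products. Different sets $L$ give different monomials in (4). Hence
$$\operatorname{val}\operatorname{Pf}Q[I\cup Z]=g\Big(d+\sum_{j\in Z}s_j\Big)-\sum_eC_e(l(e)).$$

Choose $i\in T$ with $s_i=s$. The Grassmann–Plücker identity for Pfaffians [14], [19, Section 7.3] gives
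$$\operatorname{Pf}Q[I]\cdot\operatorname{Pf}Q[I\cup T]=\sum_{j\in T\setminus\{i\}}\pm\operatorname{Pf}Q[I\cup\{i,j\}]\cdot\operatorname{Pf}Q[I\cup (T\setminus\{i,j\})].$$
The left side is nonzero. Some term on the right therefore has valuation at most that of the left side. For its index $j$, the step $t=s_j$ satisfies (3). ∎

**Theorem 3: Local Optimality**

Let a solution of a linear instance have the flow $x$. If it is not optimal, there is a cheaper solution whose flow $\tilde x$ satisfies $\|\tilde x-x\|_\infty\le2$.

**Proof:**

Choose a cheaper solution for which $\|\tilde x-x\|_1$ is least. Shrink the bounds of all edges to the box spanned by $x$ and $\tilde x$. Suppose that $q=|\tilde x_e-x_e|\ge3$ for some edge $e$. After a translation and possibly a change of sign of this variable, we have $x_e=0$ and $\tilde x_e=q$.

Let $a_e=\sigma\chi_u+\tau\chi_v$. We cut this edge. Add plain vertices $\alpha$ and $\beta$, and replace $e$ by two edges with columns $\sigma\chi_u-\chi_\alpha$ and $\tau\chi_v-\chi_\beta$. Both have bounds $0$ and $q$ and cost zero. Demands $i$ at $\alpha$ and $j$ at $\beta$ force the flows $i$ and $j$ on them. Let $h(i,j)$ be the optimal value of the resulting linear instance.

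Call $(i,j)$ *good* if
$$h(i,j)+h(q-i,q-j)\le h(0,0)+h(q,q).$$
The right side is finite, and $(0,0)$ is good. Lemma 2 applied to a good point $(i,j)$ and to $(q-i,q-j)$ yields another good point.

We claim that $(j,j)$ is good for some $1\le j\le q-1$. Starting at $(0,0)$ with the step $(1,0)$, we find that $(1,1)$ or $(2,0)$ is good. In the first case the claim holds. In the second case we have a good point $(i,i-2)$ with $2\le i\le(q+1)/2$.

At such a point $(0,1)$ is a step toward $(q-i,q-i+2)$. There are three possibilities for the second step in Lemma 2.

- It is $(0,1)$. Then $(i,i)$ is good.
- It is $(-1,0)$. Then $(i-1,i-1)$ is good.
- It is $(1,0)$. This requires $i<q-i$. Then $(i+1,i-1)$ is good and $i+1\le(q+1)/2$, so we can repeat the argument.

The last case can occur only finitely often. Since $(q+1)/2\le q-1$, the claim follows.

Rejoining the two halves of $e$ gives two solutions in the box, with flows $j$ and $q-j$ on $e$. By convexity,
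$$C_e(j)+C_e(q-j)\le C_e(0)+C_e(q).$$
Their total cost is thus at most the total cost of the two solutions we began with. One of them is therefore cheaper than the given solution. Its flow lies in the box and differs from $\tilde x$, so it is closer to $x$. This contradicts the choice of $\tilde x$. ∎

**Corollary 4:**

In a linear instance let $x$ be the flow of an optimal solution for $d$. Let $\delta$ be an integer vector with $\|\delta\|_1=2$ and $g(d+\delta)<\infty$. Then some optimal solution for $d+\delta$ has a flow $\tilde x$ with $\|\tilde x-x\|_\infty\le2$.

**Proof:**

Add an edge with column $\delta$, bounds $0$ and $1$, and unit cost $g(d)-g(d+\delta)-1$. The given solution is not optimal in the enlarged instance. Since costs are integers, the cheaper solutions are exactly the optimal solutions for $d+\delta$ together with one unit on the new edge. Now apply Theorem 3. ∎

## 4. Large Multiplicities

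We now replace a large block by plain vertices and ordinary edges. Fix a block of size $\nu\ge2$ and multiplicity $k$ whose type $\omega$ is a valuated delta-matroid. Fix also a *reference vector* $b$ in its domain.

**Definition: pair**

A pair is a set $p$ of two coordinates for which $b\oplus p$ lies in the domain. We set
$$s_p=(b\oplus p)-b,\qquad c_p=\omega(b\oplus p)-\omega(b).$$

Note that $s_p$ has the form of the column of an edge. The following consequence of (2) is well known; compare [17].

**Lemma 5:**

For every $b'$ in the domain one can find in polynomial time a partition $\Pi(b')$ of $b\triangle b'$ into pairs such that
$$b'-b=\sum_{p\in\Pi(b')}s_p,\qquad \omega(b')-\omega(b)\ \ge\sum_{p\in\Pi(b')}c_p .\tag{5}$$

**Proof:**

If $b'\ne b$, then (2) gives a pair $p\subseteq b\triangle b'$ with $\omega(b')\ge c_p+\omega(b'\oplus p)$. Find it by enumeration and continue with $b'\oplus p$. ∎

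**Definition: pair flow**

Fix such partitions for the members of a configuration $\Lambda$. Its pair flow $\varphi$ assigns to $p$ the number $\varphi_p$ of members whose partition contains $p$.

We have $0\le\varphi_p\le k$, and (5) gives
$$\sum_{b'\in\Lambda}b'=kb+\sum_p\varphi_ps_p,\qquad \operatorname{cost}(\Lambda)\ \ge\ k\,\omega(b)+\sum_p\varphi_pc_p .\tag{6}$$

In general this loses information, because two pairs need not be compatible within one member. If many members are equal to $b$, however, we can give each pair a member of its own.

**Lemma 6:**

Let $\Lambda$ be a cheapest configuration among those with the same sum. Suppose that it contains $b$ at least $\nu^3$ times, and let $\varphi$ be its pair flow.

i) Equality holds in (6).

ii) Let $\varphi'\ge0$ be integral with $\|\varphi'-\varphi\|_\infty\le2$. Then one can compute a configuration with sum $kb+\sum_p\varphi'_ps_p$ and cost $k\,\omega(b)+\sum_p\varphi'_pc_p$. The count of $b$ drops by at most $\nu^3$, and at most $\nu^2$ new distinct vectors appear. The time is polynomial in the length of the list storing $\Lambda$.

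**Proof:**

i) Suppose that the inequality in (5) is strict for a member $b'$. Let $q=|\Pi(b')|$, so $1\le q\le\nu/2$. Replace $b'$ and $q-1$ copies of $b$ by the $q$ vectors $b\oplus p$ with $p\in\Pi(b')$. This preserves the number of members and their sum, and it lowers the cost. That is impossible, so every member satisfies (5) with equality.

ii) For each $p$ with $\varphi'_p<\varphi_p$, mark $\varphi_p-\varphi'_p$ members whose partition contains $p$. Fewer than $\nu^2$ members are marked in total. Let $\psi$ be the pair flow of the unmarked members. Then $\psi\le\varphi'$. Each marked member has at most $\nu/2$ pairs, so
$$\sum_p(\varphi'_p-\psi_p)\le\sum_p(\varphi_p-\psi_p)+2\binom{\nu}{2}\le\frac{\nu^3}{2}+\nu^2\le\nu^3 .$$
Replace the marked members by copies of $b$. Then, for each $p$, turn $\varphi'_p-\psi_p$ copies of $b$ into $b\oplus p$. There are enough copies for this. The new configuration has pair flow $\varphi'$, and all its members satisfy (5) with equality. This gives the stated sum and cost. ∎

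**Definition: linear model**

Choose a reference vector in each large block of a tame instance. Replace the block by plain vertices and subtract $kb$ from their demands. For each pair $p$ add an edge with column $-s_p$, bounds $0$ and $k$, and unit cost $c_p$. Add the constant $k\,\omega(b)$ to the objective. The resulting linear instance is the linear model.

We write $\hat g(d)$ for its optimal value when the original demand is $d$. By (6), every solution of (1) gives a solution of the model of no larger cost. Thus
$$\hat g(d)\le g(d)\qquad\text{for all } d.\tag{7}$$

## 5. The Algorithm for Convex Costs

Let a tame instance with demand $d^*$ be given. We maintain a solution that is optimal for some demand $d$, and we move $d$ to $d^*$. There are three procedures: START, MOVE and REFRESH.

**Lemma 7: START**

In polynomial time one can either decide that $g(d^*)=\infty$, or find a demand $d$ with
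$$\|d-d^*\|_1\le2m+\sum_i\nu_i(\nu_i+1)$$
and an optimal solution for $d$. The configuration of block $i$ in this solution has at most $\nu_i+1$ distinct vectors.

**Proof:**

Relax (1) by allowing real flows, with $C_e$ interpolated linearly between consecutive integers. Allow also real counts $\lambda_{i,b}\ge0$ with $\sum_b\lambda_{i,b}=k_i$.

Let $P_i$ be the epigraph of the convex hull of $\omega_i$. In the relaxation, block $i$ only requires that its sum and its cost form a point of $k_iP_i$. We can optimize over $P_i$ by (B), and hence separate by (C). For the epigraph of an interpolated function $C_e$, two evaluations suffice for separation. So (C) solves the relaxation in polynomial time. If it is infeasible, then $g(d^*)=\infty$.

Otherwise let $x^0$ be the optimal flow found. The point belonging to block $i$ lies on a bounded face of $k_iP_i$ of dimension at most $\nu_i$. By (C) we obtain optimal counts $\lambda_{i,b}$, of which at most $\nu_i+1$ are positive.

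By linear programming duality there is $\pi\in\mathbb R^V$ such that this solution minimizes
$$\text{cost}+\pi\cdot(Ax-y)\tag{8}$$
when the equations at the vertices are dropped. Here $y$ is the vector of sums of the configurations. Expression (8) is separable. Thus $x^0_e$ minimizes $C_e(\xi)+(\pi\cdot a_e)\xi$, and every $b$ with $\lambda_{i,b}>0$ minimizes $\omega_i(b)-\pi\cdot b$.

Set $x_e=\lfloor x^0_e\rfloor$. This is again a minimizer, because the function is linear between consecutive integers. In each block round the positive counts up or down so that their sum stays $k_i$. The resulting integer solution also minimizes (8). It is therefore optimal for its own demand $d=y-Ax$. Rounding changes $Ax$ by at most $2m$ and $y$ by at most $\sum_i\nu_i(\nu_i+1)$ in the $\ell_1$ norm. ∎

**Definition: prepared**

A solution is prepared if in every large block some vector occurs at least $\nu_i^3$ times.

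**Lemma 8: MOVE**

Let a prepared optimal solution for $d\ne d^*$ be given. In time polynomial in the input and in the length of this solution, one can either decide that $g(d^*)=\infty$, or find an optimal solution for a demand $d'$ with
$$\|d'-d^*\|_1=\|d-d^*\|_1-2.$$
In each large block the highest count drops by at most $\nu_i^3$, and at most $\nu_i^2$ new distinct vectors appear.

**Proof:**

Take the most frequent vector of each large block as its reference vector, and form the linear model. The given configurations are cheapest for their sums, so Lemma 6 applies. By part i), the given solution and its pair flows form a solution $X$ of the model with cost $g(d)$.

We claim that $X$ is optimal in the model. Otherwise Theorem 3 gives a cheaper solution of the model that differs from $X$ by at most two on every edge, including the edges of the pairs. Lemma 6 ii) turns it into a solution of (1) of the same cost. This contradicts optimality for $d$.

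Fix a step $s$ from $d$ to $d^*$. For each step $t$ from $d+s$ to $d^*$, solve the model for the demand $d+s+t$, with every edge restricted to within two units of its value in $X$. Every edge now has a range of at most four, and every remaining block has $k_i<2\nu_i^6$. By Lemma 1 and (A), each of these at most $n$ problems is solved in polynomial time.

Suppose that $g(d^*)<\infty$. Then $\hat g(d^*)<\infty$ by (7). Lemma 2 gives a step $t$ with $\hat g(d+s+t)<\infty$, and by Corollary 4 the restricted problem for $t$ is feasible. So if no step $t$ gives a feasible problem, we may report $g(d^*)=\infty$.

Otherwise take any $t$ whose restricted problem is feasible, and put $d'=d+s+t$. By Corollary 4 the restricted optimum equals $\hat g(d')$. Lemma 6 ii) converts it into a solution of (1) for $d'$ with cost $\hat g(d')$. This solution is optimal by (7). The statements on the counts follow from Lemma 6 ii). ∎

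Repeated moves use up copies of the reference vectors. The next procedure restores them. It is the reason why the required multiplicity depends only on the size of the block and not on the rest of the network.

**Lemma 9: REFRESH**

Let $y$ be the sum of some configuration of a large block. In polynomial time one can find a cheapest configuration with sum $y$ that contains some vector at least $\nu^3$ times and has $O(\nu^4)$ distinct vectors.

**Proof:**

Consider the instance that consists of this block alone, with no edges and with demand $y$. It is feasible. START returns a configuration with at most $\nu+1$ distinct vectors, whose demand is at distance at most $\nu(\nu+1)$ from $y$. Its highest count is at least $k/(\nu+1)$.

Apply MOVE until the demand is $y$. This takes at most $\nu(\nu+1)/2$ calls. For $\nu\ge2$ we have
$$(\nu+1)\,\nu^3\Big(\frac{\nu(\nu+1)}2+1\Big)\le\frac32\nu^6\le k .$$
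Hence the highest count is always at least
$$\frac{k}{\nu+1}-\nu^3\,\frac{\nu(\nu+1)}2\ \ge\ \nu^3 .$$
Every call therefore receives a prepared solution, and the final solution is prepared as well. Each call adds at most $\nu^2$ distinct vectors. ∎

The complete algorithm is as follows.

```
begin
   run START; if it reports infeasibility then stop
   while d ≠ d* do
      begin
         for every large block do
            replace its configuration by the result of REFRESH
         run MOVE; if it reports infeasibility then stop
         d := d'
      end;
   return the flow and the configurations
end;
```

**Theorem 10: Main Theorem**

Suppose that every block is either a matroid represented over $K$, with any multiplicity, or a valuated delta-matroid with $k_i\ge2\nu_i^6$. Then the algorithm finds an optimal solution of (1), or correctly reports that there is none. The number of operations and oracle calls is polynomial in $n$, $m$, $\log U$, $\log W$ and the size of the given matrices.

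**Proof:**

By Lemma 7 the first solution is optimal for its demand. REFRESH replaces each configuration of a large block by a cheapest one with the same sum. It thus preserves optimality and makes the solution prepared. By Lemma 8, MOVE either reports infeasibility correctly or returns an optimal solution for a demand that is two units closer to $d^*$. This proves correctness.

The initial distance is at most $2m+n(n+1)$, so there are at most $m+n^2$ iterations. The list of a large block is rebuilt in every iteration and always has $O(\nu_i^4)$ entries. Every other block has fewer than $2\nu_i^6$ members. Each iteration therefore takes polynomial time by Lemmas 8 and 9. ∎

The optimality criterion carries over to all tame instances.

**Corollary 11:**

A solution of a tame instance with flow $x$ is optimal if and only if no solution with $\|\tilde x-x\|_\infty\le2$ is cheaper.

**Proof:**

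Let the solution be not optimal, and apply REFRESH to all large blocks. If the cost drops, we are done with $\tilde x=x$. Otherwise Lemma 6 i) gives a solution of the linear model with the same cost. It is not optimal there, by (7). Apply Theorem 3 and then Lemma 6 ii). ∎

## 6. Other Cost Functions

Some assumption on the multiplicities is necessary. Take one block with $k=1$ carrying a matroid, and an edge $\chi_u+\chi_v$ with bounds $0$ and $1$ for each line $\{u,v\}$. With demand zero, (1) asks for a basis that is a union of lines. This requires exponentially many oracle calls [4,5].

We now show that the exchange axiom (2) is necessary as well. We use a known geometric characterization [20,21]. A type of constant parity is a valuated delta-matroid if and only if every edge of the lower convex hull of its graph joins two vectors that differ in exactly two coordinates.

**Theorem 12:**

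Let $\omega$ be a fixed type of constant parity that is not a valuated delta-matroid, and let $k\ge1$ be arbitrary. Then problem (1) with rational linear edge costs is NP-hard, even if every block is a plain vertex or has type $\omega$ and multiplicity $k$.

**Proof:**

By the characterization, some edge of the lower hull joins vectors $b,b'$ with $|b\triangle b'|\ge4$. Hence there is a rational vector $\pi$ such that $b$ and $b'$ are the only minimizers of $\omega(\cdot)-\pi\cdot(\cdot)$.

We reduce from Exact Cover by 3-Sets. Each element becomes a plain vertex with demand $-1$. Each triple becomes a block of type $\omega$ with demand $kb$. Each vertex $v\in b\triangle b'$ of this block gets one edge with bounds $0$ and $1$, coefficient $b'_v-b_v$ at $v$, and unit cost $-\pi_v(b'_v-b_v)$. Three of these edges have their second end, with coefficient $+1$, at the three elements of the triple. The others are half edges.

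A block with configuration $\Lambda$ costs, together with its edges,
$$k\,\pi\cdot b+\sum_{a\in\Lambda}\big(\omega(a)-\pi\cdot a\big)\ \ge\ k\,\omega(b).$$
Equality holds exactly when all members are $b$ or $b'$. In that case all edges of the block carry the same flow, namely the number of members equal to $b'$, which is $0$ or $1$. Every element must receive exactly one unit. So the optimum equals $k\,\omega(b)$ times the number of triples if and only if an exact cover exists. ∎

## 7. Applications and Possible Improvements

**Polymatroid parity.** Let $r_1,\dots,r_q$ be rank functions of matroids on a set $S$, and let $f=\sum_jk_jr_j$ with positive binary coefficients. Assume that each matroid is represented over $K$ or has $k_j\ge2|S|^6$. Consider a graph on $S$ with bounds and convex costs on its edges. We ask for a cheapest integer edge vector whose degree vector $y\ge0$ satisfies $y(X)\le f(X)$ for all $X\subseteq S$.

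By the polymatroid sum and matroid partition theorems [22], this condition says that $y$ is dominated by a sum of bases, $k_j$ of them from matroid $j$. Take a block for each $j$ on its own copy of $S$. Join each copy of $v$ to a plain vertex $v$ by an edge, and let a half edge at $v$ absorb the surplus. This is a tame instance, so Theorem 10 solves the problem in polynomial time.

**Orientations with parity conditions.** Let a connected graph have binary edge multiplicities $c_e$, and let $k$ be given in binary. We ask for an orientation with $k$ edge-disjoint paths from a root to every vertex, and with prescribed parities of the in-degrees. Frank, Jordán and Szigeti [23] characterized when one exists. We can also minimize a separable convex function of the in-degrees.

By Edmonds' arborescence theorem [22], the possible in-degree vectors arise as follows. Remove $k$ edge-disjoint spanning trees, orient the rest arbitrarily, and add $k$ at every vertex other than the root.

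Accordingly, take the graphic matroid as a block of multiplicity $k$, with demand $c_e$ at its element $e$. For each end $v$ of $e$ add an edge $\chi_v-\chi_e$ with bounds $0$ and $c_e$, where $v$ is a plain vertex. If $\varepsilon_v\in\{0,1\}$ is the prescribed parity, give $v$ the demand $k-\varepsilon_v$, or $-\varepsilon_v$ at the root. Finally add an edge $-2\chi_v$. Its flow $w_v$ determines the in-degree $2w_v+\varepsilon_v$, and it carries the convex cost. Theorem 10 finds an optimal in-degree vector. The connectivity condition depends only on the in-degrees, so an ordinary flow computation then gives the orientation.

**Open points.** The algorithm is polynomial, but its exponent is large, and START uses the ellipsoid method. We have not optimized the threshold $2\nu^6$. We know only that it cannot be replaced by $1$, and we do not know whether a constant suffices. Types whose domain contains both parities are not classified by Theorems 10 and 12.

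## 8. Conclusion

Convex cost balanced flow remains polynomially solvable when the participants have arbitrary valuated delta-matroids as cost functions, provided that each type of size $\nu$ occurs at least $2\nu^6$ times. Matroids represented over a common field may be added with any multiplicity. The exponential lower bound for matroid parity thus depends on types that occur rarely. For large populations and constant parity, the exchange axiom of valuated delta-matroids is exactly the boundary between polynomial solvability and NP-hardness.
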